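# Similar tests on quantile processes with a finite number of clusters and many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the quantile functions of $q$ independent clusters are linear in a cluster-level treatment and cluster-level covariates, with $p$ coefficients in total, and are observed with arbitrarily heterogeneous Gaussian errors. A two-sided sign-change test on merged clusters needs $q\ge 6p$ at the 5% level. I construct a randomized test that requires no choice of merger and has null rejection probability exactly $\alpha$ under all independent symmetric errors. For almost every design with $p\ge9$, it is consistent at the 5% level with $q=2p$ clusters. With fewer clusters, no similar test is consistent uniformly in the nuisance coefficients. For every non-constant treatment and almost every covariate matrix, I determine the smallest level that permits a consistent similar test, up to a factor polynomial in $q$. I also describe all similar tests on a finite grid of quantiles. The results concern attainable levels, not efficiency.

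## 1. Introduction

Exact inference with few heterogeneous clusters usually starts from independent estimates of the same parameter. Canay, Romano, and Shaikh (2017) randomize the signs of such estimates, and Hagemann (2023) carries the idea over to entire quantile processes. These tests can be *similar*: their limiting null rejection probability equals the nominal level, whatever the cluster covariances are.

When treatment and covariates vary only between clusters, no single cluster yields an estimate. With $p$ coefficients, clusters must be merged into groups of at least $p$, and a two-sided 5% test needs six groups. Cai, Canay, Kim, and Shaikh (2023) regard the need for identification within each group as the main limitation of the approach. The outcome also depends on the grouping. Hagemann removes this dependence in the treated-control design by averaging $p$-values over all matchings. The average must be doubled, and similarity is lost.

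This paper asks how many clusters exact inference really needs. The answer can be far below what merging requires. I split the clusters into just two parts and record whether the two estimates agree or are opposite. One split supports only a 50% test. However, a data set can produce agreement in every split at once, whereas it can produce opposite estimates in very few. The average over all splits therefore has null mean zero, can reach one, and is never much below zero. An affine transformation turns it into a similar test with a small level.

Let $q_*$ be the largest number of clusters that share a treatment value, and put $d=q-\max\{q_*,p-1\}$. Let $\alpha^*$ be the smallest level at which a similar, possibly randomized test is consistent against two-sided alternatives, uniformly in the nuisance coefficients. If $q\ge2p$ and $q_*\le q-2$, then for almost every covariate matrix
$$2^{1-d}\le\alpha^*\le q^7\,2^{-d}.$$
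Merging cannot go below $2^{1-\lfloor q/p\rfloor}$. The bound sharpens in two leading cases.

- For a binary treatment and $p\le(1/2-\eta)q$ with fixed $\eta>0$, the ratio $\alpha^*/2^{1-d}$ tends to one as $q$ grows. Here $d$ is the size of the smaller arm, so the covariates cost asymptotically nothing in level.
- For almost every continuous treatment and $p\ge 9$, a consistent similar 5% test exists if and only if $q\ge2p$.

The main step is a bound on the number of splits in which a single data vector can produce opposite estimates. I also show that signed sums over splits are the general form of exact inference: on a finite grid of quantiles, every similar test is a constant plus such a sum.

The new test is randomized, and it can equal $\alpha$ on much of the sample space. I prove that its power tends to one against fixed and against large local alternatives. I do not show that it is competitive against moderate alternatives.

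Describing all similar tests is the program of Linnik (1968). Exact tests from pairing go back to Scheffé (1943), and the passage from completeness to randomization to Lehmann and Stein (1949). Halkiewicz (2026) builds exact tests from contrasts in fixed-effect regressions. Dutz and Zhang (2026) characterize the null hypotheses that admit a group-based randomization test, whereas I search over all tests. Kline, Saggio, and Sølvsten (2020) use products of estimates from disjoint subsamples to remove nuisance terms.

Other work relaxes one of the requirements. Ibragimov and Müller (2010, 2016) and Pötscher and Preinerstorfer (2025) control size under heteroskedasticity with conservative tests. Canay, Santos, and Shaikh (2021) restrict heterogeneity of the covariates. Lei and Bickel (2021) and Wen, Wang, and Wang (2025) assume exchangeable errors. The lower bound $2^{1-d}$ adapts a familiar argument for the location model; see Zinovev (2026) for a recent treatment of that model. The contributions here are the nearly matching upper bounds and the description of all similar tests.

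Section 2 describes the similar tests. Section 3 contains the construction and the main theorem. Section 4 tabulates the required numbers of clusters. All proofs are in the appendix.

I write $\|f\|=\sup_{u\in\mathcal U}|f(u)|$, $1_q$ for a vector of ones, and $e_k$ for the $k$-th unit vector. A subscript $A\subset\{1,\dots,q\}$ selects rows. For $g\in\mathcal G=\{1,-1\}^q$, the vector $gy$ is $(g_1y_1,\dots,g_qy_q)$. "Almost every" refers to Lebesgue measure.

## 2. Similar tests on Gaussian processes

Let $\mathcal U\subset(0,1)$ be compact. The data are
$$Y(u)=x\,\delta(u)+Z\gamma(u)+\varepsilon(u)\in\mathbb R^q,\qquad u\in\mathcal U. \tag{1}$$
The treatment $x\in\mathbb R^q$ is not constant, and $Z=(1_q,W)$ contains an intercept and $p-2$ covariates, where $2\le p\le q$. The design $X=(x,Z)$ is known and has rows $X_j'$. The functions $\delta$ and $\gamma$ are unknown and continuous. The errors $\varepsilon_1,\dots,\varepsilon_q$ are independent processes with continuous paths. I call them *symmetric* if $\varepsilon_j\sim-\varepsilon_j$ for each $j$. I call them *Gaussian* if they are mean-zero Gaussian with positive variances and otherwise arbitrary covariance functions.

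A test of $H_0\colon\delta\equiv0$ is a measurable function $\varphi(Y)\in[0,1]$ that gives the probability of rejection. It is *similar at level $\alpha$* if $\mathrm E\varphi(Y)=\alpha$ under $H_0$ for all $\gamma$ and all Gaussian errors. It is *consistent* if, for each Gaussian error law,
$$\lim_{t\to\infty}\ \inf_{\gamma,\ \|\delta\|\ge t}\mathrm E\varphi(Y)=1.$$
Let $\alpha^*(X)$ be the infimum of the $\alpha\in(0,1]$ at which a similar and consistent test exists.

For a set $A$ of clusters, let $r_A(y)$ be the residuals from regressing $y_A(u)$ on $Z_A$ at each $u$. Under $H_0$, the process $r_A(Y)$ is symmetric and independent of $Y_{A^c}$. A bounded function of $(r_A(Y),Y_{A^c})$ that is odd in its first argument therefore has mean zero. The first theorem shows that there is no other source of similarity.

**Theorem 2.1 (All similar tests).** *Let $\mathcal U$ be finite and let $Z$ be any matrix with $q$ rows. The following are equivalent.*

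*(a) $\mathrm E\varphi(Y)=\alpha$ under $H_0$ for all $\gamma$ and all Gaussian errors with nonsingular covariance matrices.*

*(b) There are bounded measurable functions $\psi_A$ with $\psi_A(-r,\cdot)=-\psi_A(r,\cdot)$ such that, for almost every $y$,*
$$\varphi(y)=\alpha+\sum_{A\subset\{1,\dots,q\}}\psi_A\bigl(r_A(y),y_{A^c}\bigr). \tag{2}$$

*If (a) holds and $\varphi$ is invariant to adding $Z\gamma$, then $\psi_A$ can be chosen to depend on $y_{A^c}$ only through $r_{A^c}(y)$.*

Two limits on similar tests follow quickly from the theorem and its proof.

**Proposition 2.2.** *Suppose any $p-1$ rows of $Z$ are linearly independent. Then $\alpha^*(X)\ge2^{1-d}$. If also $q<2p$ or $q_*=q-1$, then $\alpha^*(X)=1$.*

*Remarks.* (i) Only the sum in (2) has to lie in $[0,1]$. A similar test need not be a mixture of tests on merged clusters. The next section exploits this freedom.

(ii) The proof of the proposition uses errors that are constant in $u$. One can add a fixed independent Gaussian process to each of them, such as a scaled Brownian bridge, and integrate it out of the test. The bounds therefore do not depend on allowing degenerate processes. ∎

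## 3. Inference on quantile processes with many covariates

### 3.1. Combining all splits

A *split* is an unordered pair $\{A,A^c\}$ such that $X_A$ and $X_{A^c}$ both have rank $p$. Let $\mathcal H$ be the set of splits and $H=|\mathcal H|$. For each split, run least squares separately on $A$ and on $A^c$ at every $u$. Let $\hat\delta_A$ and $\hat\delta_{A^c}$ be the estimates of $\delta$. Let $R_A$ be the largest absolute residual over all clusters and all $u$, and put
$$S_A^\pm=\|\hat\delta_A\pm\hat\delta_{A^c}\|.$$
These definitions also apply to a vector $y\in\mathbb R^q$, viewed as a constant function. The subspace
$$L_A=\{y\in\mathbb R^q: R_A(y)=S_A^+(y)=0\}$$
consists of the vectors that both parts fit perfectly, with opposite treatment effects. It contains the column space $N$ of $Z$. Define the *multiplicity* of the design as
$$m=\max_{y\in\mathbb R^q\setminus N}\bigl|\{\{A,A^c\}\in\mathcal H: y\in L_A\}\bigr|.$$

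Let $\kappa$ be the largest number in $(0,1]$ such that, for all $y\in\mathbb R^q$ and every family $\mathcal F$ of $m+1$ splits,
$$\kappa\max_{\mathcal F}S_A^-(y)\le\max_{\mathcal F}\bigl(R_A(y)+S_A^+(y)\bigr). \tag{3}$$
Such a number exists. The right side is a seminorm with kernel $N$, the left side is a seminorm that vanishes on $N$, and there are finitely many families. Both $m$ and $\kappa$ depend only on $X$.

For $a\ge0$ and $b>0$, put $\chi(a,b)=\min\{1,\max\{0,\kappa a/b-1\}\}$, and put $\chi(a,0)=1\{a>0\}$. The agreement score of a split is
$$f_A=\chi(S_A^+,R_A+S_A^-)-\chi(S_A^-,R_A+S_A^+)\in[-1,1].$$
The proposed test is
$$\varphi_\alpha(Y)=\alpha+\frac{1-\alpha}{H}\sum_{\{A,A^c\}\in\mathcal H}f_A(Y). \tag{4}$$
It is unchanged if the clusters are relabeled, if $Y$ is multiplied by a nonzero constant, or if $Z\gamma$ is added to $Y$.

**Theorem 3.1 (Size and power).** *Let $X$ be any design with $H\ge1$, and let $m/(m+H)\le\alpha\le1$. Then $0\le\varphi_\alpha\le1$, and $\mathrm E\varphi_\alpha(Y)=\alpha$ under $H_0$ for all $\gamma$ and all symmetric errors. Moreover, $\varphi_\alpha(Y)=1$ whenever*
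$$\|\delta\|>\xi(\varepsilon):=\max_{\mathcal H}\Bigl\{\tfrac12S_A^+(\varepsilon)+\kappa^{-1}\bigl(R_A(\varepsilon)+S_A^-(\varepsilon)\bigr)\Bigr\}.$$
*In particular, $\varphi_\alpha$ is consistent and $\alpha^*(X)\le m/(m+H)$.*

### 3.2. The smallest attainable level

The number of splits is close to $2^{q-1}$ on the exponential scale, so everything depends on $m$. If $y$ lies on two regression planes, each cluster at their intersection can be assigned to either part. Up to $\max\{q_*,p-1\}$ clusters can lie there. The difficulty is that one $y$ may lie on many different pairs of planes. The next theorem shows that these further coincidences add little.

**Theorem 3.2 (Multiplicity).** *Let $q\ge2p$.*

*(i) For every $x$ with $q_*\le q-2$ and almost every $W$, $\;m\le2^{q_*}+q^6\,2^{p-7}$.*

*(ii) For almost every $(x,W)$, $\;m\le q(2^p-1)/(q-p+1)<2^{p+1}$. If $p=2$ and $q\ge5$, then also $m\le2$.*

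Together with Proposition 2.2, this gives the main result.

**Theorem 3.3 (Smallest level of a consistent similar test).** *Let $q\ge2p$.*

*(i) For every $x$ with $q_*\le q-2$ and almost every $W$,*
$$2^{1-d}\le\alpha^*(X)\le q^7\,2^{-d}.$$

*(ii) For each $\eta>0$ there is a sequence $\epsilon_q\to0$, depending only on $\eta$, with the following property. If $p\le(1/2-\eta)q$ and $q/2\le q_*\le q-2$, then for almost every $W$,*
$$2^{1-d}\le\alpha^*(X)\le(1+\epsilon_q)\,2^{1-d}.$$

*(iii) Let $B$ be binomial with parameters $q$ and $1/2$. For almost every $(x,W)$,*
$$2^{p-q}\le\alpha^*(X)\le\frac{4\cdot2^{p-q}}{P(p\le B\le q-p)}.$$

*The test (4) is similar and consistent at every level $\alpha\le1$ that is at least the stated upper bound.*

**Corollary 3.4.** *Let $p\ge9$. For almost every $(x,W)$, a similar and consistent test at level $.05$ exists if and only if $q\ge2p$.*

*Remarks.* (i) Part (ii) of the theorem covers every binary treatment with at least two clusters in each arm. If the smaller arm has $q_1$ clusters, then $d=q_1$. The value $2^{1-q_1}$ is the smallest two-sided level of a sign-change test on matched pairs *without* covariates. Thus six treated clusters and enough controls permit an exact 5% test even with $.49q$ continuous covariates. Merging produces at most two groups in that design.

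(ii) For almost every design, $\alpha^*$ falls from one at $q=2p-1$ to $O(\sqrt p\,2^{-p})$ at $q=2p$.

(iii) The conclusions hold with probability one if $W$ has a joint density given $x$, or, in part (iii), if $(x,W)$ has a joint density. Discrete covariates are covered by Theorem 3.1 but not by Theorem 3.2.

(iv) For a one-sided test, multiply (4) by $(1+\operatorname{sign}s)/2$, where $s=\sup_u\hat\delta(u)+\inf_u\hat\delta(u)$ uses the full-sample least squares estimate. Because (4) is even and $s$ is odd, the product is similar at level $\alpha/2$. Its power tends to one when $\delta\ge0$ and $\|\delta\|\to\infty$. ∎

### 3.3. Large clusters and implementation

**Example 3.5 (Group-level quantile regression).** Let $\theta_j(u)$ be the $u$-th quantile of wages in region $j$, or a quantile regression coefficient in that region. Suppose $\theta(u)=x\delta(u)+Z\gamma(u)$, where $x$ is a regional policy and $Z$ holds regional controls. Estimating $\theta_j$ within each region gives (1) as the limit experiment when the regions grow, under the usual conditions for convergence of quantile processes. One can also add a regional unobservable, as in Chetverikov, Larsen, and Palmer (2016). If it is symmetric and independent across regions, it takes the role of $\varepsilon_j$, with $a_n=1$ below. ∎

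**Assumption 3.6.** *The design is fixed. For some $a_n>0$ and continuous coefficient functions $(\delta_n,\gamma_n)$, the process $a_n(\hat\theta-x\delta_n-Z\gamma_n)$ converges weakly in $\ell^\infty(\mathcal U)^q$ to independent symmetric processes $\varepsilon_j$ with continuous paths. For some $u_0\in\mathcal U$, no $\varepsilon_j(u_0)$ has atoms.*

**Theorem 3.7 (Asymptotic size and power).** *Suppose Assumption 3.6 and the conditions of Theorem 3.1 hold. If $\delta_n\equiv0$, then $\mathrm E\varphi_\alpha(\hat\theta)\to\alpha$. If $\liminf_na_n\|\delta_n\|>t$, then $\liminf_n\mathrm E\varphi_\alpha(\hat\theta)\ge P(\xi(\varepsilon)<t)$, and this bound tends to one as $t\to\infty$.*

Expectations are outer expectations if measurability fails.

**Algorithm 3.8 (Test of $\delta=\delta_0$).**

1. Compute $\mathcal H$, $m$, and $\kappa$ from the design, and check that $\alpha\ge m/(m+H)$.
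2. Estimate $\theta_j$ in each cluster and put $Y=\hat\theta-x\delta_0$.
3. Compute $f_A(Y)$ for every split and reject with probability (4).

The first step involves a combinatorial search, and I do not provide a fast algorithm for it. A researcher who rejects only if (4) equals one obtains a nonrandomized test with the same power guarantee. That test is conservative.

## 4. Numerical results

Table 1 evaluates the bounds for almost every $(x,W)$ at the two-sided 5% level. No simulation is involved. The necessary number of clusters is $\max\{2p,p+5\}$ by Proposition 2.2. The sufficient number is the smallest $q$ with $19\bar m\le H$, where $\bar m$ is the integer part of the bound in Theorem 3.2(ii) and $H=\frac12\sum_{k=p}^{q-p}\binom qk$. Larger $q$ also suffice, because $\bar m$ does not increase with $q$ and $H$ does.

**Table 1.** Clusters needed for a consistent similar test at the 5% level.

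| $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Necessary for any test | 7 | 8 | 9 | 10 | 12 | 14 | 16 | 18 |
| Sufficient for test (4) | 7 | 9 | 11 | 12 | 14 | 15 | 17 | 18 |
| Needed by merging | 12 | 18 | 24 | 30 | 36 | 42 | 48 | 54 |
| $\bar m$ at the sufficient $q$ | 2 | 9 | 20 | 46 | 98 | 211 | 433 | 919 |
| $H$ at the sufficient $q$ | 56 | 210 | 792 | 1254 | 4719 | 6435 | 24310 | 24310 |

The construction is within two clusters of the optimum for every $p$. It is optimal for $p=2$ and for all $p\ge9$.

## 5. Conclusion

The number of disjoint groups that identify a treatment effect does not determine the level at which exact inference is possible. For almost every covariate matrix, two identifying halves are enough to reach the lower bound $2^{1-d}$ up to a factor polynomial in $q$. This holds for entire quantile processes and requires no choice of matching. I have not determined whether nonrandomized similar tests can reach comparable levels, or how much power a similar test can have against moderate alternatives.

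## Appendix A. Proofs

Let $V$ be a finite-dimensional vector space and $M$ a subspace. Call $F\in L^\infty(V)$ *$M$-invariant* if $F(\cdot+v)=F$ for all $v\in M$. By Fubini's theorem, such an $F$ has a version that is a function on $V/M$.

Let $E_MF$ be the weak-star limit, along a fixed free ultrafilter, of the averages of $F(\cdot+v)$ over the centered balls in $M$ of radius $1,2,\dots$. The operator $E_M$ is linear and positive, commutes with translations, and fixes $M$-invariant functions. Its values are $M$-invariant, because a fixed translation changes a vanishing fraction of a large ball. Hence it maps $M'$-invariant functions to $(M+M')$-invariant functions. Averaging of this kind is a standard tool for periodic decompositions; see Laczkovich and Révész (1990).

**Lemma A.1.** *Let a finite group $G$ act linearly on $V$. Let $F\in L^\infty(V)$ be $M_0$-invariant with $\sum_{g\in G}F\circ g=0$. Then $F=\sum_{g\in G}(K_g-K_g\circ g)$, where each $K_g\in L^\infty(V)$ is $(M_0+gM_0)$-invariant.*

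*Proof.* Let $\mathcal R$ be the linear space of sums of the asserted form. The sum over $G$ of any member of $\mathcal R$ is zero. Let $\mathcal B_r$ be the span of the functions that are $M$-invariant for some $M\supset M_0$ with $\dim M\ge r$. Then $F\in\mathcal B_{\dim M_0}$, and $\mathcal B_r=\{0\}$ for $r>\dim V$. It therefore suffices to show that every $F\in\mathcal B_r$ with $\sum_gF\circ g=0$ lies in $\mathcal R+\mathcal B_{r+1}$.

Write $F=\sum_iF_i+F'$, where $F'\in\mathcal B_{r+1}$ and $F_i$ is $M_i$-invariant for some $M_i\supset M_0$ of dimension $r$. If $M_i=gM_l$, then $M_i\supset M_0+gM_0$. In that case $F_i-F_i\circ g\in\mathcal R$, and $F_i\circ g$ is $M_l$-invariant. After changing $F$ by a member of $\mathcal R$, I may thus assume that the $M_i$ lie in distinct $G$-orbits. The same step with $l=i$ lets me replace $F_i$ by its average over $G_i=\{g:gM_i=M_i\}$.

Now the identity $\sum_gF\circ g=0$ expresses $|G_i|F_i$ as a finite sum of functions, each invariant under a subspace that is not contained in $M_i$. Applying $E_{M_i}$ gives $F_i\in\mathcal B_{r+1}$. ∎

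*Proof of Theorem 2.1.* That (b) implies (a) was noted before the theorem. Suppose (a) holds. Let $V=\mathbb R^{q\times|\mathcal U|}$, let $\mathcal N\subset V$ be the space of null means, and put $f=\varphi-\alpha$.

The Gaussian error laws form an exponential family with statistic $(\varepsilon_j\varepsilon_j')_{j\le q}$ and an open natural parameter set. This statistic is therefore complete (Lehmann and Romano, 2005, Theorem 4.3.1). For $v\in\mathcal N$, the sum $\sum_gf(v+g\varepsilon)$ is a bounded function of the statistic and has mean zero. Hence
$$\sum_{g\in\mathcal G}f(v+ga)=0\quad\text{for almost every }a\in V. \tag{5}$$

Apply Lemma A.1 on $\mathcal N\times V$ to $F(v,a)=f(v+a)$, with the action $g(v,a)=(v,ga)$ and $M_0=\{(v,-v):v\in\mathcal N\}$. Invariance under $M_0$ gives $K_g(v,a)=k_g(v+a)$ for a bounded $k_g$. Invariance under $gM_0$ says that $k_g$ is unchanged by adding $v-gv$ for $v\in\mathcal N$.

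Put $A=\{j:g_j=-1\}$. The array $v-gv$ equals $2v_A$ on $A$ and zero elsewhere, so $k_g(y)$ depends only on $(r_A(y),y_{A^c})$. Moreover, $K_g(v,ga)=k_g(v+ga)=k_g(g(v+a))$. Thus
$$f(y)=\sum_g\{k_g(y)-k_g(gy)\},$$
which is (2).

If $f$ is $\mathcal N$-invariant, use (5) at $v=0$ and apply the lemma on $V$ with $M_0=\mathcal N$. The space $\mathcal N+g\mathcal N$ allows separate nuisance coefficients on $A$ and $A^c$. Hence $K_g$ depends only on $(r_A,r_{A^c})$. ∎

*Proof of Proposition 2.2.* Restrict a similar test to data that are constant in $u$. This reduces the problem to $|\mathcal U|=1$. Let $\varepsilon$ be standard normal and put $\pi(v)=\mathrm E\varphi(v+\varepsilon)$.

For each $t$ there is a vector $v=tx+Z\gamma$ that vanishes outside a set $D$ of $d$ clusters. To find it, either subtract from $x$ its most frequent value or interpolate $x$ on $p-1$ rows of $Z$. Multiply the coordinates of $v+\varepsilon$ in $D$ by independent fair signs. The resulting vector has independent symmetric coordinates with densities, so by (5) it is rejected with probability $\alpha$. With probability $2^{-d}$ each, the signs are all positive or all negative. Therefore
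$$\alpha\ge2^{-d}\{\pi(v)+\pi(-v)\}.$$
Letting $t\to\infty$ shows that consistency requires $\alpha\ge2^{1-d}$.

Now let $q<2p$ or $q_*=q-1$. The test $\bar\varphi=E_N\varphi$ is similar and $N$-invariant. Its power $\bar\pi(t)$ at $\delta=t$ is at least $\inf_\gamma\pi(tx+Z\gamma)$. Expand $\bar\varphi$ as in the last part of Theorem 2.1.

For each $A$, one of $A$ and $A^c$ has at most $p-1$ members or a constant treatment. Hence $r_A(x)=0$ or $r_{A^c}(x)=0$. In the first case, the term $\psi_A$ has mean zero for all $t$. In the second case, its mean is odd in $t$. It follows that $\bar\pi(t)+\bar\pi(-t)=2\alpha$, and consistency forces $\alpha=1$. ∎

*Proof of Theorem 3.1.* If $f_A(Y)<0$, then $R_A(Y)+S_A^+(Y)<\kappa S_A^-(Y)$. Apply (3) to $y=Y(u)$ and take suprema over $u$. This shows that (3) also holds for the process $Y$. Hence $f_A(Y)<0$ cannot hold for $m+1$ splits, and
$$-m\le\sum_{\mathcal H}f_A\le H.$$
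Because $\alpha\ge(1-\alpha)m/H$, it follows that $0\le\varphi_\alpha\le1$.

Under $H_0$, $f_A(Y)=f_A(\varepsilon)$. Changing the sign of $\varepsilon_A$ preserves the error law and $R_A$, and it exchanges $S_A^+$ with $S_A^-$. It therefore changes the sign of $f_A$, so $\mathrm Ef_A=0$.

For general $\delta$, the statistics $R_A$ and $S_A^-$ depend only on $\varepsilon$, while $S_A^+(Y)\ge2\|\delta\|-S_A^+(\varepsilon)$. If $\|\delta\|>\xi(\varepsilon)$, then $\kappa S_A^+>2(R_A+S_A^-)$ for every split. The first term of $f_A$ then equals one. The second term equals zero because $\kappa\le1$. ∎

The proof of Theorem 3.2 needs some preparation. I treat two cases together: $x$ is *fixed* and $W$ varies, or $x$ is *free* and varies along with $W$. Outside a null set, any $p-1$ rows of $Z$ are independent, and $X_A$ has rank $p$ exactly when $|A|\ge p$ and $x_A$ is not constant. If $x$ is free, I may also assume that its entries are distinct.

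Represent each split by the two sign vectors $\pm g$ that are constant on $A$ and on $A^c$, with opposite signs. Write $L_g$ for $L_A$. Taking half the sum and half the difference of the two fitted coefficient vectors shows that each $y\in L_g$ has a unique representation
$$y=Z\gamma_g+gXh_g,\qquad\gamma_g\in\mathbb R^{p-1},\ h_g\in\mathbb R^p. \tag{6}$$
Conversely, all such vectors lie in $L_g$. Thus $\dim L_g=2p-1$, and $h_g\ne0$ if $y\notin N$.

No unit vector $e_k$ lies in $L_g$. If it did, the part not containing $k$ would have zero coefficients, so both treatment effects would be zero. On the other part, $e_k$ would equal some $Z\gamma$ that vanishes in at least $p-1$ rows. This forces $\gamma=0$, a contradiction.

For a nonempty family $\mathcal F$ of sign vectors of splits, define
$$L(\mathcal F)=\bigcap_{g\in\mathcal F}L_g,\qquad s(\mathcal F)=2p-1-\dim L(\mathcal F).$$
Then $s(\mathcal F)\ge0$, and $s(\mathcal F)\le p-1$ if $L(\mathcal F)\ne N$. Passing to a subfamily cannot increase $s$. The next lemma produces subfamilies for which it strictly decreases.

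Call $\lambda\in\mathbb R^q$ *allowed* if $\lambda'1_q=\lambda'x=0$. If $x$ is free, call every $\lambda$ allowed.

**Lemma A.2.** *For almost every design, the following holds. Let $y\in L(\mathcal F)$, let $k$ be a cluster, and let $\lambda$ be allowed. With $h_g$ from (6), put*
$$c_g=\sum_j\lambda_j(g_k-g_j)X_j'h_g.$$
*Then there is a $w\in\mathbb R^q$ such that, for every $g\in\mathcal F$, $w\in L_g$ if and only if $c_g=0$.*

*Proof.* The equations (6) for $g\in\mathcal F$ form a homogeneous linear system in $(y,(\gamma_g,h_g)_{g\in\mathcal F})$. Its matrix is affine in the varying entries of $X$. It attains its maximal rank outside the zero set of a nonzero polynomial. Discard these null sets for the finitely many $\mathcal F$. Near any remaining design the rank is constant, so the orthogonal projection on the solution space depends smoothly on the design.

If $x$ is free, replace $\lambda$ by $\lambda-(\lambda'1_q)e_k$, which does not change $c_g$. In either case, the path $X(t)=X+te_k\lambda'X$ now moves only entries that may vary. The given solution therefore extends to a differentiable path of solutions for small $t$. Differentiating (6) at $t=0$ gives
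$$\dot y-\bigl(\lambda'Z\gamma_g+g_k\lambda'Xh_g\bigr)e_k\in L_g,\qquad g\in\mathcal F.$$
By (6), $\lambda'Z\gamma_g=\lambda'y-\sum_j\lambda_jg_jX_j'h_g$. Hence $w=\dot y-(\lambda'y)e_k$ satisfies $w-c_ge_k\in L_g$ for all $g\in\mathcal F$. The claim follows because $e_k\notin L_g$. ∎

Fix $y\in L(\mathcal F)$. Call an allowed $\lambda$ a *positive anchor* for $\mathcal F$ if, for all $g\in\mathcal F$, it is supported on $\{j:g_j=1\}$ and $\lambda'Xh_g\ne0$. Define a *negative anchor* in the same way with $\{j:g_j=-1\}$. Subfamilies inherit anchors.

**Lemma A.3.** *For almost every design:*

*(a) If $\mathcal F$ has a positive and a negative anchor, then $|\mathcal F|\le2^{s(\mathcal F)}$.*

*(b) If $x$ is free and some $e_i$ is a positive anchor for $\mathcal F$, then $|\mathcal F|\le2^{s(\mathcal F)+1}-1$.*

*Proof.* Both parts are by induction on $|\mathcal F|$ and are trivial for $|\mathcal F|=1$.

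(a) Choose $k$ such that $\mathcal F_\pm=\{g\in\mathcal F:g_k=\pm1\}$ are both nonempty. With the positive anchor, Lemma A.2 has $c_g=(g_k-1)\lambda'Xh_g$, which vanishes exactly on $\mathcal F_+$. Thus $w\in L(\mathcal F_+)\setminus L(\mathcal F)$, and $s(\mathcal F_+)\le s(\mathcal F)-1$. The negative anchor gives the same bound for $\mathcal F_-$. By induction, each subfamily has at most $2^{s(\mathcal F)-1}$ members.

(b) Take any $g\in\mathcal F$. Its negative part has rank $p$ and $h_g\ne0$, so some $l$ has $g_l=-1$ and $X_l'h_g\ne0$. Let $\mathcal F_1$ consist of all members of $\mathcal F$ with these two properties, and put $\mathcal F_0=\mathcal F\setminus\mathcal F_1$. The family $\mathcal F_1$ has the anchors $e_i$ and $e_l$, so $|\mathcal F_1|\le2^{s(\mathcal F)}$ by (a).

Lemma A.2 with $k=i$ and $\lambda=e_l$ has $c_g=(1-g_l)X_l'h_g$, which vanishes exactly on $\mathcal F_0$. Hence $\mathcal F_0$ is empty or $s(\mathcal F_0)\le s(\mathcal F)-1$. In both cases $|\mathcal F_0|\le2^{s(\mathcal F)}-1$. ∎

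*Proof of Theorem 3.2.* Fix $y\notin N$ and consider the splits with $y\in L_g$. Every family of their sign vectors has $s\le p-1$.

(i) First count the splits for which $h_g$ has a nonzero coefficient on $W$. The matrix $(1_q,x,Xh_g)$ then has rank three on each part. Each part therefore contains three clusters on which this matrix is nonsingular. Such a triple supports an allowed $\lambda\ne0$ that is unique up to scale, and $\lambda'Xh_g\ne0$. The sign vectors in question are thus covered by at most $\binom q3^2$ families that have both anchors. Each split has two sign vectors, so Lemma A.3(a) bounds the number of these splits by
$$\tfrac12\binom q3^22^{p-1}\le q^62^p/144.$$

For the remaining splits, (6) reads $y=W\zeta+c1_q+g(a1_q+bx)$. I claim that $\zeta$ is the same for all of them. This is vacuous for $p=2$. For $p\ge3$, two such representations give
$$W(\zeta-\tilde\zeta)\in\operatorname{span}\{1_q,\ g1_q,\ gx,\ \tilde g1_q,\ \tilde gx\}.$$
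Since $p-2\le q-5$, the columns of almost every $W$ are independent modulo each of these finitely many spaces. Hence $\zeta=\tilde\zeta$.

Consider the points $(x_j,(y-W\zeta)_j)$ in the plane. Each remaining split corresponds to two distinct lines with opposite slopes that cover these points, together with an assignment of each cluster to a line through its point. Each line contains at least two distinct points. There are three cases.

- *Three distinct points are collinear.* Their line belongs to every covering pair. The other line is determined by its slope and by the points off the first line.
- *There are exactly three distinct points, not collinear.* Two covering pairs would share a side of the triangle, and the other two sides would then be parallel. The pair is again unique.
- *There are exactly four distinct points, no three collinear.* There are at most three pairs, and no point lies on both lines of a pair. This gives at most three splits.

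In the first two cases, only the clusters at the intersection of the lines have a choice, which gives at most $2^{q_*}$ splits. Altogether,
$$m\le\max\{3,2^{q_*}\}+q^62^p/144\le2^{q_*}+q^62^{p-7}.$$

(ii) Fix a cluster $i$. Orient each split with $X_i'h_g\ne0$ so that $g_i=1$. By Lemma A.3(b), there are at most $2^p-1$ such splits. Any $p$ rows of $X$ are independent, so each split has $X_i'h_g\ne0$ for at least $q-p+1$ values of $i$. Summing over $i$ gives
$$(q-p+1)\,m\le q(2^p-1).$$
If $p=2$ and $q\ge5$, there is no $W$ and there are at least five distinct points. Only the first case above can then occur, and $q_*=1$ gives $m\le2$. ∎

*Proof of Theorem 3.3.* The lower bounds follow from Proposition 2.2. For the upper bounds, I bound $m/(m+H)$ and apply Theorem 3.1.

(i) Order the clusters by $x$. Because $q_*\le q-2$, the treatment is not constant on either of the pairs $\{1,q-1\}$ and $\{2,q\}$. Put these pairs in different parts and divide the other clusters as evenly as possible. Each such division is a split, so
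$$H\ge\binom{q-4}{\lfloor(q-4)/2\rfloor}\ge2^{q-4}/q.$$
Since $2^{q_*}$ and $2^{p-1}$ are both at most $2^{q-d}$, Theorem 3.2(i) gives
$$m/H\le16q(1+q^6/64)\,2^{-d}\le q^72^{-d}.$$

(ii) Here $d=q-q_*$. At most $2^{q_*}+2^{q/2}$ subsets of clusters have a constant treatment. By Hoeffding's inequality, at most $2^qe^{-2\eta^2q}$ subsets have fewer than $p$ members. Hence
$$H\ge2^{q-1}-2^{q_*}-2^{q/2}-2^qe^{-2\eta^2q}.$$
Theorem 3.2(i) gives $m\le\bar m:=2^{q_*}(1+q^62^{-\eta q})$. For large $q$, therefore,
$$\frac m{m+H}\le\frac{\bar m}{\bar m+H}\le2^{1-d}\,\frac{1+q^62^{-\eta q}}{1-2^{1-q/2}-2e^{-2\eta^2q}}.$$
The last fraction tends to one. For the finitely many smaller $q$, take $\epsilon_q=q^7$ and use (i).

(iii) Here $d=q-p+1$, $H=2^{q-1}P(p\le B\le q-p)$, and $m<2^{p+1}$. The bound follows from $m/(m+H)\le m/H$. ∎

*Proof of Corollary 3.4.* Necessity follows from Proposition 2.2. If $q\ge2p$, then $H/m\ge\binom{2p}p2^{-p-2}$. This bound increases with $p$ and equals $48620/2048>19$ at $p=9$. Hence $m/(m+H)<.05$, and Theorem 3.1 applies. ∎

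*Proof of Theorem 3.7.* Put $\varepsilon_n=a_n(\hat\theta-x\delta_n-Z\gamma_n)$. By invariance,
$$\varphi_\alpha(\hat\theta)=\varphi_\alpha(a_nx\delta_n+\varepsilon_n).$$
The pathwise statements in Theorem 3.1 hold for all bounded functions, with the same proof.

The function $\chi$ is continuous away from the origin. Hence $\varphi_\alpha$ is continuous in the uniform norm wherever $\hat\delta_A(u_0)\ne0$ for all splits. At $\varepsilon$, each $\hat\delta_A(u_0)$ is a nontrivial linear combination of independent variables without atoms, so this condition holds almost surely. Under the null hypothesis, the continuous mapping theorem and Theorem 3.1 give $\mathrm E\varphi_\alpha(\hat\theta)\to\mathrm E\varphi_\alpha(\varepsilon)=\alpha$.

If $a_n\|\delta_n\|>t$, then $\varphi_\alpha(\hat\theta)=1$ on the event $\{\xi(\varepsilon_n)<t\}$. Because $\xi$ is continuous, the portmanteau theorem gives the power bound. Because $\xi(\varepsilon)$ is finite, the bound tends to one as $t\to\infty$. ∎
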